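# THE WORST-CASE RATE OF THE VISCOSITY-TYPE APPROXIMATION METHOD IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence of the objective values in the *viscosity-type approximation* method of Chuong and Yao for finite dimensional convex vector optimization, when any $r$-properly efficient solution of each subproblem may be chosen. For a constant relaxation parameter $\beta\in(0,1)$ we determine the worst R-linear convergence factor over all $r>0$ and all linear problems on polytopes. It equals $\beta^{1/m}$ for every polyhedral ordering cone of dimension $m$, and $\beta^{1/\ell}$ for every symmetric cone of rank $\ell$. For any cone of dimension $m\ge2$ it lies between $\beta^{1/2}$ and $\beta^{1/m}$, and it equals $\beta^{1/2}$ for all $\beta$ exactly when the cone is ellipsoidal. The same factor governs general convex problems if the viscosity parameters decay at least as fast. For variable relaxation parameters we prove an error estimate whose exponents are sharp for symmetric cones.

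## 1. INTRODUCTION

This paper determines how slowly the viscosity-type approximation method of Chuong and Yao [6] can converge, and shows how the answer depends on the ordering cone.

Let $X$ and $Y$ be finite dimensional Hilbert spaces, and let $C\subset Y$ be a pointed closed convex cone of dimension $m\ge1$, possibly with empty interior. We write $y\preceq y'$ when $y'-y\in C$. For a $C$-convex mapping $F\colon X\to Y\cup\{+\infty_C\}$, consider the problem

$$\min{}_C\{F(x)\mid x\in X\}.\tag{1.1}$$

A point $\bar x\in\operatorname{dom}F$ is *efficient* if $F(x)\preceq F(\bar x)$ implies $F(x)=F(\bar x)$. The method of [6] performs the iteration

$$z_n\in\operatorname{argmin}\{\langle F(x)+\alpha_nG(x),h_n\rangle\mid F(x)\preceq F(x_n)\},\qquad x_{n+1}=(1-\beta_n)z_n+\beta_nx_n.\tag{1.2}$$

Here $G$ is a viscosity function, and $h_n$ is any nonzero element of the *restricted polar*

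$$K_r=\{h\in Y\mid\langle y,h\rangle\ge r\|y\|\,\|h\|\ \text{ for all }y\in C\}.$$

In other words, $z_n$ is any *$r$-properly efficient* solution of the regularized subproblem.

Let us recall the earlier work. For scalar viscosity methods we refer to Attouch [1]. The descent constraint in (1.2) and the restricted polars come from the proximal method of Bonnel, Iusem and Svaiter [2]. Chen [4] studied a viscosity method for weakly efficient solutions, and Chuong [5] a Tikhonov-type method for efficient ones. Theorem 3.4 of [6] states that the cluster points of (1.2) are efficient when $\alpha_n\to0$ and $\beta_n\to0$, under boundedness and continuity assumptions. It gives no rate.

Rates are known for multiobjective gradient and proximal gradient methods [8, 19], and for inertial dynamics with Tikhonov regularization [3]. These results concern the nonnegative orthant, and their weights are dictated by the method. We know of no published rate for (1.2), where the weights are free.

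This freedom is the main difficulty. Suppose that $\beta_n\equiv\beta$, and neglect the viscosity term. With a fixed weight, the scalarized error contracts by the factor $\beta$. With changing weights, a step-by-step estimate gives only a factor of the form $1-cr(1-\beta)$, which tends to $1$ as $r\to0$. We show that the true worst factor is larger than $\beta$ when $m\geq 2$, but stays below $1$ uniformly in $r$.

Under the standing assumptions of Section 2 and with $\alpha_n\to0$, our results are as follows.

- The condition $\beta_n\to0$ can be replaced by $\sum(1-\beta_n)=\infty$. The values $F(x_n)$ then converge to an efficient value, with an explicit error estimate (Theorem 3.1).
- For $\beta_n\equiv\beta\in(0,1)$, the worst convergence factor over all $r$ and all linear problems on polytopes is a linear invariant $\varrho(C,\beta)$ of the cone. Over all convex problems, with $\{\alpha_n\}$ nonincreasing, it is the larger of $\varrho(C,\beta)$ and $\limsup\alpha_n^{1/n}$ (Theorem 3.4).
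- One has $\beta^{1/\ell(C)}\le\varrho(C,\beta)\le\beta^{1/\vartheta(C)}$. Here $\ell(C)$ is the length of a longest chain of exposed faces, and $\vartheta(C)$ is the optimal self-concordant barrier parameter. The bounds coincide for polyhedral and for symmetric cones (Theorem 4.1).
- For symmetric cones of rank at least two, the exponents in the error estimate cannot be improved, even for $\beta_n=1/(n+2)$, which is admissible in [6] (Theorem 4.2 and Corollary 4.3).

For example, a Lorentz cone of dimension $m\ge3$ has the factor $\beta^{1/2}$, while every $m$-dimensional polyhedral approximation of it has the factor $\beta^{1/m}$. Our lower bounds use changing weights and small $r$. We do not determine the exact factor for one prescribed $r$.

The upper bounds use a barrier as a potential function, an idea that goes back to Karmarkar [15]. The configurations in Section 4 are related to those used to bound barrier parameters from below in [9] and [16, Section 4.3]. Chains of faces are studied in [13]. The feasible sets of our examples are built from dilations of $C$, in the spirit of Henig [10].

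Section 2 introduces the invariant $\varrho$ and proves the estimates on which the upper bounds rest. Section 3 determines the worst-case rate of the method. Section 4 evaluates it in terms of the cone.

## 2. PRELIMINARIES

Put $E=C-C$, so that $m=\dim E$, and let $C^+=\{h\in Y\mid\langle y,h\rangle\ge0\text{ for all }y\in C\}$. Let $r_0>0$ be the largest $r$ with $K_r\ne\{0\}$. We fix

- a unit vector $h_*\in K_{r_0}$,
- a unit vector $e$ in the relative interior $\operatorname{ri}C$,
- a number $a\ge1$ such that $y\preceq a\|y\|e$ for all $y\in E$.

Then

$$0\preceq y\preceq y'\ \Longrightarrow\ r_0\|y\|\le\langle y,h_*\rangle\le\|y'\|.\tag{2.1}$$

By separation, a vector $w\in E$ lies outside $\operatorname{ri}C$ if and only if $\langle w,g\rangle\le0$ for some $g\in C^+$ that does not vanish identically on $C$. Such a $g$ is positive on $\operatorname{ri}C$. Moreover, if $w\notin\operatorname{ri}C$ and $w'\preceq w$, then $w'\notin\operatorname{ri}C$.

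Our *standing assumptions* are the following.

- $F$ is proper and $C$-convex, and $\langle F(\cdot),h\rangle$ is lower semicontinuous for every $h\in C^+\setminus\{0\}$.
- $G\colon X\to C$ is finite-valued and $C$-convex.
- $r\in(0,r_0]$, and the set $\bigcup_{h\in K_r\setminus\{0\}}\operatorname{argmin}\langle F(\cdot),h\rangle$ is nonempty and bounded. This is assumption (A) of [6].

Since $C^+$ spans $Y$, the mapping $G$ is Lipschitz on bounded sets. We do not need the differentiability of $G$, nor the continuity assumptions on $F$ made in [6]. In all our examples, however, $F$ is continuous on its closed domain and $G(x)=\|x\|^2e$.

We call (1.1) *linear* if $\operatorname{dom}F$ is a polytope on which $F$ is affine. For $\{\beta_n\}\subset[0,1]$ and $j\le n$ we write $\Pi_{j,n}=\beta_j\cdots\beta_{n-1}$, with $\Pi_{n,n}=1$.

**Definition 2.1.** A *chain* with parameters $\beta_0,\dots,\beta_{p-1}\in[0,1]$ is a sequence $v_0\succeq v_1\succeq\dots\succeq v_p$ in $\operatorname{ri}C$ such that

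$$v_{k+1}-\beta_kv_k\notin\operatorname{ri}C\qquad(0\le k<p).$$

If all parameters equal $\beta\in(0,1)$, we speak of a *$\beta$-chain*. We set

$$\varrho(C,\beta)=\sup\{t^{1/p}\mid t>0,\ p\ge1,\ \text{some $\beta$-chain satisfies }v_p\succeq tv_0\}.\tag{2.2}$$

The number $\varrho(C,\beta)$ is unchanged by linear isomorphisms of the cone.

A *$\vartheta$-normal barrier* for $C$ is a convex $C^3$ function $B$ on $\operatorname{ri}C$ that tends to $+\infty$ at the relative boundary and satisfies

$$B(tv)=B(v)-\vartheta\log t,\qquad |D^3B(v)[d,d,d]|\le2\big(D^2B(v)[d,d]\big)^{3/2}$$

for $v\in\operatorname{ri}C$, $t>0$ and $d\in E$. Let $\vartheta(C)$ be the infimum of the parameters of such barriers. We use the following known facts.

**Lemma 2.2.** (i) ([17, Sections 2.1 and 2.3]) *Let $B$ be a normal barrier and $v\in\operatorname{ri}C$. If $d\in E$ and $D^2B(v)[d,d]<1$, then $v-d\in\operatorname{ri}C$. If $d\in C$, then $(D^2B(v)[d,d])^{1/2}\le-DB(v)[d]$.*

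(ii) ([17], [11]) *One has $1\le\vartheta(C)\le m$.*

(iii) ([9]) *If $C$ is a symmetric cone of rank $\ell$, then $\vartheta(C)=\ell$.*

**Lemma 2.3.** *If a chain satisfies $v_p\succeq tv_0$ with $t>0$, then $t^{\vartheta(C)}\le\Pi_{0,p}$. In particular, $\varrho(C,\beta)\le\beta^{1/\vartheta(C)}<1$.*

*Proof.* Let $B$ be a $\vartheta$-normal barrier. By Lemma 2.2(i), $B$ is nonincreasing with respect to $\preceq$, and for $v\in\operatorname{ri}C$

$$d\in C,\quad v-d\notin\operatorname{ri}C\ \Longrightarrow\ -DB(v)[d]\ge1.\tag{2.3}$$

We claim that $B(v_{k+1})\ge B(v_k)-\log\beta_k$. The value $\beta_k=0$ cannot occur in a chain, and the case $\beta_k=1$ follows from monotonicity.

Otherwise put $d=(v_k-v_{k+1})/(1-\beta_k)\in C$, so that $v_k-d\notin\operatorname{ri}C$. For $0\le s\le1-\beta_k$ the point $v_k-sd$ lies in $\operatorname{ri}C$. Applying (2.3) to this point and the vector $(1-s)d$, we get

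$$\frac{d}{ds}B(v_k-sd)\ge\frac1{1-s}.$$

Integration over $[0,1-\beta_k]$ proves the claim. Consequently,

$$B(v_0)-\log\Pi_{0,p}\le B(v_p)\le B(tv_0)=B(v_0)-\vartheta\log t.$$

It remains to let $\vartheta$ tend to $\vartheta(C)$. ∎

The errors of the method need not form a chain. They may lie on the boundary of $C$, and the viscosity term perturbs them. The next lemma removes both obstacles by a single translation.

**Lemma 2.4.** *Let $j<n$, $v_j\succeq\dots\succeq v_n\succeq0$ and $\delta\ge0$. Suppose that there are unit vectors $h_k\in K_r$ with*

$$\langle v_{k+1}-\beta_kv_k,h_k\rangle\le(1-\beta_k)\delta\qquad(j\le k<n).$$

*Then, with $\vartheta=\vartheta(C)$,*

$$\|v_n\|\le\max\Big\{\frac{4\delta}r,\ \frac{8a}{r_0}\Big(\frac{\Pi_{j,n}}{r^{\vartheta-1}}\Big)^{1/\vartheta}\|v_j\|\Big\}.\tag{2.4}$$

*If $\beta_k\equiv\beta\in(0,1)$, then also*

$$\|v_n\|\le\max\Big\{\frac{4\delta}r,\ \frac{8a}{r}\,\varrho(C,\beta)^{n-j}\|v_j\|\Big\}.\tag{2.5}$$

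*Proof.* We may assume that $s:=\|v_n\|>4\delta/r$. Define

$$u_k=v_k-\tfrac12v_n+\tfrac{rs}4e\qquad(j\le k\le n).$$

These vectors decrease and dominate $\frac{rs}4e$, so they belong to $\operatorname{ri}C$. Since $\langle v_n,h_k\rangle\ge rs$ and $\langle e,h_k\rangle\le1$,

$$\langle u_{k+1}-\beta_ku_k,h_k\rangle\le(1-\beta_k)\Big(\delta-\frac{rs}2+\frac{rs}4\Big)\le0.$$

Thus $u_j,\dots,u_n$ is a chain. By (2.1) we have $rs\le\|v_j\|$, and hence $u_j\preceq2a\|v_j\|e$. Therefore

$$u_n\succeq\tfrac{rs}4e\succeq tu_j,\qquad t=\frac{rs}{8a\|v_j\|}.$$

For a constant parameter, (2.2) gives $t\le\varrho(C,\beta)^{n-j}$, and (2.5) follows.

To obtain (2.4), append the vector $u_{n+1}=\frac{rs}4e$ with the parameter $r/(2r_0)\le\frac12$. The result is again a chain, because

$$\Big\langle u_{n+1}-\frac r{2r_0}u_n,h_*\Big\rangle\le\frac{rs}4-\frac r{2r_0}\cdot\frac{r_0s}2=0.$$

Lemma 2.3 yields $t^\vartheta\le\Pi_{j,n}\,r/(2r_0)$. Since $(2r_0)^{-1/\vartheta}\le1/r_0$, this implies (2.4). ∎

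## 3. WORST-CASE RATE OF THE VISCOSITY-TYPE APPROXIMATION ALGORITHM

From now on $\{\alpha_n\}$ is a sequence of positive numbers tending to zero, and $\{\beta_n\}\subset[0,1]$. The algorithm, called VTA as in [6], reads as follows.

**Initialization:** Take $x_0\in\operatorname{dom}F$.

**Stopping rule:** If $x_n$ is efficient, keep the sequence constant from this index on.

**Iterative step:** Otherwise put $\Omega_n=\{x\mid F(x)\preceq F(x_n)\}$. Choose any $h_n\in K_r\setminus\{0\}$ and any minimizer $z_n$ of $\langle F+\alpha_nG,h_n\rangle$ on $\Omega_n$. Set $x_{n+1}=(1-\beta_n)z_n+\beta_nx_n$.

Any sequence obtained in this way is called a *run*.

**Theorem 3.1.** *Let the standing assumptions hold, and let $\sum(1-\beta_n)=\infty$. Then VTA is well defined, and every run has the following properties.*

(i) *It is bounded, $F(x_n)$ converges to some $\bar y\in Y$, and every cluster point $\bar x$ is efficient with $F(\bar x)=\bar y$.*

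(ii) *For every such $\bar x$ and all $j<n$, with $\vartheta=\vartheta(C)\le m$,*

$$\|F(x_n)-\bar y\|\le\max\Big\{\frac{4\|G(\bar x)\|}r\max_{j\le k<n}\alpha_k,\ \ \frac{8a}{r_0}\Big(\frac{\Pi_{j,n}}{r^{\vartheta-1}}\Big)^{1/\vartheta}\|F(x_j)-\bar y\|\Big\}.\tag{3.1}$$

*Proof.* We proceed in two steps.

**Step 1:** *The basic inequality.* For some $h\in K_r\setminus\{0\}$, the closed convex function $\langle F,h\rangle$ has a nonempty bounded set of minimizers. Its level sets are therefore compact [18, Corollary 8.7.1]. Each $\Omega_n$ is closed and lies in one of them, so $z_n$ exists. By $C$-convexity,

$$F(x_{n+1})\preceq(1-\beta_n)F(z_n)+\beta_nF(x_n)\preceq F(x_n).$$

Hence the compact sets $\Omega_n$ decrease. Their intersection $\Omega_\infty$ is nonempty and contains all cluster points.

Take $\tilde x\in\Omega_\infty$, put $v_n=F(x_n)-F(\tilde x)\in C$, and normalize $\|h_n\|=1$. Comparing $z_n$ with $\tilde x$ in the subproblem, we obtain

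$$\langle v_{n+1}-\beta_nv_n,h_n\rangle\le(1-\beta_n)\alpha_n\langle G(\tilde x)-G(z_n),h_n\rangle\le(1-\beta_n)\alpha_n\|G(\tilde x)\|.\tag{3.2}$$

If the stopping rule applies at $x_n$, then $v_n=v_{n+1}=0$. In that case the outer inequality holds for any unit $h_n\in K_r$.

**Step 2:** *Convergence and efficiency.* Apply (2.4) with $\delta=\|G(\tilde x)\|\max_{j\le k<n}\alpha_k$. For fixed $j$ we have $\Pi_{j,n}\to0$, so

$$\limsup_{n\to\infty}\|v_n\|\le\frac{4\|G(\tilde x)\|}r\sup_{k\ge j}\alpha_k.$$

Letting $j\to\infty$ shows that $v_n\to0$. Thus $\bar y=\lim F(x_n)$ exists, and $F=\bar y$ on $\Omega_\infty$. If $F(x)\preceq\bar y$, then $x\in\Omega_\infty$ and so $F(x)=\bar y$. This proves (i), and (2.4) with $\tilde x=\bar x$ gives (ii). ∎

**Remark 3.2.** The condition $\sum(1-\beta_n)=\infty$ cannot be weakened. Take $X=\mathbb R$, $F(x)=(x-1)^2e$, $G(x)=x^2e$ and $x_0=0$. Then $z_n=\max\{x_n,(1+\alpha_n)^{-1}\}<1$, so $x_n<1$ and $1-x_{n+1}\ge\beta_n(1-x_n)$. If $\sum(1-\beta_n)<\infty$, the run converges to a point smaller than $1$, which is not efficient.

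All our lower bounds on linear problems come from the following construction. It produces a run that decreases no faster than a prescribed sequence.

**Proposition 3.3.** *Let $\{\beta_n\}\subset(0,1)$ satisfy $\sum(1-\beta_n)=\infty$, and let $g_1,\dots,g_q\in K_{2r}\setminus\{0\}$. Let $v_0\succeq v_1\succeq\cdots$ be a sequence in $C$ with $v_0\ne0$ and*

$$\min_{1\le i\le q}\langle v_{n+1}-\beta_nv_n,g_i\rangle\le0\qquad\text{for all }n.\tag{3.3}$$

*Then there are $\eta>0$, a linear problem, and a run of VTA with parameter $r$ and $G(x)=\|x\|^2e$ such that*

$$F(x_0)=\eta v_0,\qquad F(x_n)\succeq\eta v_n\ \text{ for all }n,\qquad x_n\to0,\qquad\bar y=0.$$

*Proof.* Normalize $\|g_i\|=1$ and put $A=\{y\in Y\mid\langle y,g_i\rangle\ge0\text{ for all }i\}\supset C$. Let $X=Y$, and let $P$ be the intersection of $A$ with a cube containing the unit ball. Define $F(x)=x$ on $P$ and $F(x)=+\infty_C$ elsewhere. The standing assumptions are satisfied.

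**Step 1:** *Construction of the points.* Set $u_0=v_0$. Suppose that $u_n\in C\setminus\{0\}$ and $u_n\succeq v_n$, and consider

$$w(\tau)=u_n-\frac{\tau}{1-\beta_n}(u_n-v_{n+1}),\qquad0\le\tau\le1.$$

The function $\min_i\langle w(\tau),g_i\rangle$ is positive at $\tau=0$. It is nonpositive at $\tau=1$, by (3.3) and $u_n\succeq v_n$. Let $\tau_n$ be its first zero, and define

$$w_n=w(\tau_n),\qquad u_{n+1}=(1-\beta_n)w_n+\beta_nu_n=u_n-\tau_n(u_n-v_{n+1}).$$

Then $w_n\in A$, $w_n\preceq u_n$ and $v_{n+1}\preceq u_{n+1}\preceq u_n$. Also $\langle u_{n+1},g_1\rangle\ge\beta_n\langle u_n,g_1\rangle>0$, so the induction continues.

Both $2r\|u_n\|$ and $2r\|u_n-w_n\|$ are at most $\langle v_0,g_1\rangle$. Hence $\|u_n\|$ and $\|w_n\|$ are at most $\|v_0\|/r$. Choose $\eta>0$ with

$$\frac{\eta\|v_0\|}r\le\min\Big\{1,\frac r{8\sup_k\alpha_k}\Big\},$$

and put $x_n=\eta u_n$ and $z_n=\eta w_n$. These points lie in $P$, and $z_n\in\Omega_n$. Since $0\preceq x_n\ne0$, the stopping rule never applies.

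**Step 2:** *Construction of the weights.* Fix $n$, and let $g$ be one of the $g_i$ with $\langle z_n,g\rangle=0$. Define

$$c_n=\frac{2\alpha_n\langle e,g\rangle}{1+2\alpha_n\langle e,z_n\rangle},\qquad h_n=g-c_nz_n.$$

The choice of $\eta$ gives $2\alpha_n\|z_n\|\le r/4$, and so $\|h_n-g\|\le r/2$. For $y\in C$ it follows that

$$\langle y,h_n\rangle\ge\tfrac32r\|y\|\ge r\|y\|\,\|h_n\|.$$

Thus $h_n\in K_r\setminus\{0\}$.

A direct computation gives $c_n=2\alpha_n\langle e,h_n\rangle$. Therefore the convex function $x\mapsto\langle x,h_n\rangle+\alpha_n\|x\|^2\langle e,h_n\rangle$ has gradient $g$ at $z_n$. Since $\langle g,x-z_n\rangle\ge0$ on $P$, the point $z_n$ minimizes this function on $P$, and hence on $\Omega_n$.

So $\{x_n\}$ is a run. Finally $0\in\Omega_\infty$, and the proof of Theorem 3.1 gives $x_n=F(x_n)\to F(0)=0$. ∎

We now come to the main result. The *convergence factor* of a run is

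$$R=\limsup_{n\to\infty}\|F(x_n)-\bar y\|^{1/n}.$$

**Theorem 3.4.** *Let $\beta_n\equiv\beta\in(0,1)$. Put $\varrho=\varrho(C,\beta)$ and $\theta=\limsup\alpha_n^{1/n}$. Under the standing assumptions we have:*

(i) *Every run, for every $r$, satisfies $R\le\max\{\theta,\varrho\}$. If the problem is linear, then $R\le\varrho$.*

(ii) *For every $\rho\in(0,\varrho)$ and every sufficiently small $r$, there are a linear problem, a run with $G(x)=\|x\|^2e$, and $c>0$ such that $\|F(x_n)-\bar y\|\ge c\rho^n$ for all $n$.*

(iii) *The supremum of $R$ over all $r$ and all runs on linear problems equals $\varrho$. If $\{\alpha_n\}$ is nonincreasing, the supremum over all $r$, all problems and all runs equals $\max\{\theta,\varrho\}$.*

*Proof.* The proof has four steps. In the first two we write $v_n=F(x_n)-\bar y$. There we assume that the stopping rule never applies, since otherwise $R=0$.

**Step 1:** *The upper bound for general problems.* There is nothing to prove if $\theta=1$. Otherwise take $\rho$ with $\max\{\theta,\varrho\}<\rho<1$, and an integer $p$ with $8a\varrho^p/r\le\rho^p$. We have $\alpha_k=O(\rho^k)$. By (3.2) and (2.5), there is therefore a constant $L$ such that

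$$\|v_{j+p}\|\le\max\{L\rho^{j+p},\ \rho^p\|v_j\|\}\qquad\text{for all }j.$$

Hence $\|v_n\|/\rho^n$ is bounded, and $R\le\rho$.

**Step 2:** *The upper bound for linear problems.* Here $\Omega_\infty=\{x\in\operatorname{dom}F\mid F(x)=\bar y\}$ is a polytope. By Hoffman's error bound [12], there is $H$ such that

$$\operatorname{dist}(x,\Omega_\infty)\le H\|F(x)-\bar y\|\qquad\text{on }\operatorname{dom}F.$$

Since $F$ is affine, $F(z_k)-\bar y=(v_{k+1}-\beta v_k)/(1-\beta)$. By (2.1), its norm is at most $2\|v_j\|/(r_0(1-\beta))$ for $k\ge j$.

Use the first inequality in (3.2), with $\tilde x$ the point of $\Omega_\infty$ nearest to $z_k$. As $G$ is Lipschitz on $\operatorname{dom}F$, Lemma 2.4 applies with

$$\delta=L\|v_j\|\sup_{k\ge j}\alpha_k,$$

where $L$ does not depend on $j$. Take $\rho\in(\varrho,1)$ and $p$ with $8a\varrho^p/r\le\rho^p$. Then (2.5) gives $\|v_{j+p}\|\le\rho^p\|v_j\|$ for all large $j$. This completes the proof of (i).

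**Step 3:** *The lower bound.* By (2.2), there is a $\beta$-chain $v_0,\dots,v_p$ with $v_p\succeq tv_0$ and $t^{1/p}>\rho$. Replacing $v_p$ by the smaller vector $tv_0$ leaves it a $\beta$-chain. Extend it to all indices by $v_{n+p}=tv_n$, and choose $\gamma\in(0,1)$ with $\gamma t^{1/p}\ge\rho$.

For each $k<p$ there is $g_k\in C^+$, positive on $\operatorname{ri}C$, with $\langle v_{k+1}-\beta v_k,g_k\rangle\le0$. Hence

$$\langle\gamma v_{k+1}-\beta v_k,g_k\rangle<0.$$

This strict inequality persists when $g_k$ is replaced by $g_k+\varepsilon h_*$ with $\varepsilon>0$ small. The new vectors belong to $K_{2r}$ for all small $r$.

Thus the sequence $\{\gamma^nv_n\}$ satisfies (3.3). Proposition 3.3 and (2.1) give a run with

$$\|F(x_n)-\bar y\|\ge r_0\eta\gamma^n\|v_n\|\ge c\rho^n.$$

This proves (ii), and with it the first part of (iii).

**Step 4:** *Necessity of the term $\theta$.* Let $\{\alpha_n\}$ be nonincreasing and $q>1$. Take $X=\mathbb R$, $F(x)=|x-1|^qe$, $G(x)=x^2e$ and $x_0=0$. The minimizer $\zeta_n\in(0,1)$ of $|x-1|^q+\alpha_nx^2$ is nondecreasing in $n$, and it satisfies

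$$q(1-\zeta_n)^{q-1}=2\alpha_n\zeta_n.$$

By induction, $z_n=\zeta_n$ and $x_n\le x_{n+1}\le\zeta_n$. Since $\bar y=0$,

$$\|F(x_{n+1})-\bar y\|\ge(2\alpha_n\zeta_0/q)^{q/(q-1)}.$$

So $R\ge\theta^{q/(q-1)}$. Letting $q\to\infty$ completes the proof. ∎

## 4. DEPENDENCE OF THE RATE ON THE ORDERING CONE

Let $\ell(C)$ be the largest $\ell$ for which there are exposed faces

$$\{0\}=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_\ell=C.$$

If $m\ge2$, a supporting hyperplane at a nonzero relative boundary point shows that $\ell(C)\ge2$. If $C$ is polyhedral, then $\ell(C)=m$.

If $C$ is a symmetric cone of rank $\ell$, a Jordan frame and the trace form [7] provide vectors

$$d_1,\dots,d_\ell\in C,\qquad f_1,\dots,f_\ell\in C^+,\qquad\langle d_i,f_j\rangle=\delta_{ij},\tag{4.1}$$

with $\sum f_j$ positive on $C\setminus\{0\}$. The faces $C\cap(f_{j+1}+\dots+f_\ell)^\perp$ then show that $\ell(C)\ge\ell$. The orthant $\mathbb R^m_+$ has rank $m$. A Lorentz cone of dimension at least two has rank $2$. The cone of positive semidefinite $p\times p$ matrices has rank $p$.

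A cone is *ellipsoidal* if it is linearly isomorphic to a Lorentz cone. By [14], a pointed closed convex cone of dimension at least two is ellipsoidal if and only if all its bounded hyperplane sections are centrally symmetric.

**Theorem 4.1.** *Let $\beta\in(0,1)$. Then we have:*

(i) *$\beta^{1/\ell(C)}\le\varrho(C,\beta)\le\beta^{1/\vartheta(C)}$. In particular, $\beta^{1/2}\le\varrho(C,\beta)\le\beta^{1/m}$ when $m\ge2$.*

(ii) *$\varrho(C,\beta)=\beta^{1/m}$ if $C$ is polyhedral, and $\varrho(C,\beta)=\beta^{1/\ell}$ if $C$ is symmetric of rank $\ell$.*

(iii) *If $m\ge2$ and $C$ is not ellipsoidal, then $\varrho(C,\beta)>\beta^{1/2}$ for all $\beta$ sufficiently close to $1$.*

*Proof.* The upper bound in (i) is Lemma 2.3. Assertion (ii) follows from (i), Lemma 2.2 and the remarks above. Two points remain.

**Step 1:** *Chains built from faces.* Let $\ell=\ell(C)$, and write $C_{j-1}=C\cap g_j^\perp$ with $g_j\in C^+$. Choose $d_j\in C_j\setminus C_{j-1}$, with $d_\ell\in\operatorname{ri}C$, and normalize $\langle d_j,g_j\rangle=1$. Then $\langle d_i,g_j\rangle=0$ for $i<j$.

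Fix $t\in(0,\beta)$. Replacing $d_i$ by $\tau^id_i$ and $g_j$ by $\tau^{-j}g_j$ multiplies $\langle d_i,g_j\rangle$ by $\tau^{i-j}$. Taking $\tau>0$ small, we may therefore assume that

$$0\le\langle d_i,g_j\rangle\le(\beta-t)/\ell\qquad(i\ne j).$$

Define

$$v_k=t(d_1+\dots+d_k)+d_{k+1}+\dots+d_\ell\qquad(0\le k\le\ell).$$

These vectors decrease and lie in $\operatorname{ri}C$. In $v_k-\beta v_{k-1}$, the coefficient of $d_k$ is $t-\beta$, and all other coefficients lie in $[0,1]$. Hence $\langle v_k-\beta v_{k-1},g_k\rangle\le0$.

So we have a $\beta$-chain with $v_\ell=tv_0$, and $\varrho(C,\beta)\ge t^{1/\ell}$. Letting $t\to\beta$ proves (i).

**Step 2:** *Chains built from an asymmetric section.* Suppose that $C$ is not ellipsoidal. Then neither is its dual cone $C^+\cap E$. By [14], there is $v\in\operatorname{ri}C$ such that

$$S=\{h\in C^+\cap E\mid\langle v,h\rangle=1\}$$

is not centrally symmetric. For $y\in E$ put

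$$\mu(y)=\max_{h\in S}\langle y,h\rangle,\qquad\omega(y)=\mu(y)-\mu(-y).$$

If the odd continuous function $\omega$ were additive, it would be linear. A translate of $S$ would then have an even support function, which is impossible. Hence there are $y_1,y_2,y_3\in E$ with $\sum y_i=0$ and $\sum\omega(y_i)\ne0$. After a change of signs we may assume that $\sum\omega(y_i)>0$.

Put $d_i=y_i+\mu(-y_i)v$ and $\sigma=\sum\mu(-y_i)$. Each $d_i$ is nonnegative on $S$, so $d_i\in C$. Moreover,

$$\sum d_i=\sigma v,\qquad\sum\mu(d_i)=2\sigma+\sum\omega(y_i)>2\sigma\ge0.$$

Choose an integer $N$ so large that $p:=\sum\lfloor N\mu(d_i)\rfloor>2N\sigma$. Form a list $w_1,\dots,w_p$ in which $d_i/\mu(d_i)$ occurs $\lfloor N\mu(d_i)\rfloor$ times, for each nonzero $d_i$. Then $\sum w_k\preceq N\sigma v$. Also $v-w_k\notin\operatorname{ri}C$, because $\mu(w_k)=1$.

Let $\lambda=1-\beta$ satisfy $\lambda N\sigma<1$, and set $v_k=v-\lambda(w_1+\dots+w_k)$. Then $v_k\succeq(1-\lambda N\sigma)v$, and

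$$v_k-\beta v_{k-1}=\lambda(v_{k-1}-w_k)\preceq\lambda(v-w_k).$$

Thus $v_0,\dots,v_p$ is a $\beta$-chain, and $\varrho(C,\beta)\ge(1-\lambda N\sigma)^{1/p}$. Since $N\sigma/p<\frac12$, the right-hand side exceeds $(1-\lambda)^{1/2}$ for small $\lambda$. ∎

We return to variable relaxation parameters, including those allowed in [6]. For symmetric cones, the next theorem shows that the second term of (3.1) is attained up to a factor of order $\min_{k<n}\beta_k^2$, provided $r$ is small. In the examples $G(\bar x)=0$, so the first term of (3.1) vanishes.

**Theorem 4.2.** *Let $C$ be a symmetric cone of rank $\ell\ge2$. There is $c>0$, depending only on $C$, with the following property. Let $\{\beta_n\}\subset(0,1)$ satisfy $\sum(1-\beta_n)=\infty$. Let $N\ge1$, $b=\min_{k<N}\beta_k$ and $0<r\le cb^2/N$. Then there are a linear problem and a run with $G(x)=\|x\|^2e$ such that $x_n\to0$, $F(x_0)\ne\bar y$ and*

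$$\|F(x_N)-\bar y\|\ge cb^2\min\Big\{1,\Big(\frac{\Pi_{0,N}}{r^{\ell-1}}\Big)^{1/\ell}\Big\}\|F(x_0)-\bar y\|.\tag{4.2}$$

*Proof.* We construct a sequence to which Proposition 3.3 applies.

**Step 1:** *Admissible moves.* Rescale the vectors in (4.1) so that $\langle d_i,h_*\rangle=1$. Put

$$\varepsilon=\frac{2r(1+\max_i\|f_i\|)}{r_0},\qquad g_i=f_i+\varepsilon h_*,\qquad\kappa=\ell\varepsilon.$$

If $c$ is small enough, then $\kappa\le b^2/(4N)$. In particular $\varepsilon\le1$, and so $g_i\in K_{2r}$.

Let $v=\sum\xi_id_i$ and $v'=\sum\xi_i'd_i$, with $0\le\xi_i'\le\xi_i$ for all $i$. Then

$$\langle v'-\beta_kv,g_i\rangle\le\xi_i'-\beta_k\xi_i+(1-\beta_k)\kappa\max_l\xi_l.$$

Hence (3.3) holds at step $k$ if, for some $i$,

$$\xi_i'\le\beta_k\xi_i-(1-\beta_k)\kappa\max_l\xi_l.\tag{4.3}$$

Call a family of positive numbers *balanced* if its minimum is at least $b/2$ times its maximum. A balanced family stays balanced when a largest member is multiplied by a factor in $[b/2,1]$.

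Put $\pi=(4\kappa/b^2)^{\ell-1}\le1$, and let $j\in\{0,\dots,N\}$ be the smallest index with $\Pi_{j,N}\ge\pi$.

**Step 2:** *The steps $k<j$.* Start with $\xi=(1,\dots,1)$. At step $k$, multiply a largest coordinate by $\beta_k-\kappa\ge b/2$. This move satisfies (4.3), and the coordinates stay balanced. After $j$ steps their product is at least

$$\Pi_{0,j}(1-\kappa/b)^N\ge\tfrac12\Pi_{0,j}.$$

Let $s$ be the largest coordinate at that time. If $j=0$, then $s=1$. Otherwise $\Pi_{j-1,N}<\pi$, so that $\Pi_{0,j}\ge b\,\Pi_{0,j-1}\ge b\,\Pi_{0,N}/\pi$. In this case

$$s\ge\Big(\frac{b\,\Pi_{0,N}}{2\pi}\Big)^{1/\ell}\ge c'b^2\Big(\frac{\Pi_{0,N}}{r^{\ell-1}}\Big)^{1/\ell},$$

where $c'>0$ depends only on $C$.

**Step 3:** *The steps $j\le k<N$.* Keep one coordinate fixed at the value $s$. For the other $\ell-1$ coordinates put $\zeta_i=\xi_i+\kappa s$. At time $j$ these numbers are balanced and at least $bs/2$. At step $k$, multiply a largest $\zeta_i$ by $\beta_k$. This gives equality in (4.3), and the $\zeta_i$ stay balanced.

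At time $N$ the geometric mean of the $\zeta_i$ is at least $\frac{bs}2\Pi_{j,N}^{1/(\ell-1)}$. Therefore

$$\min_i\zeta_i\ge\frac{b^2s}4\,\Pi_{j,N}^{1/(\ell-1)}\ge\kappa s.$$

Thus all the $\xi_i$ remain nonnegative.

We have defined $v_0\succeq\dots\succeq v_N\succeq0$, with $v_0=\sum d_i$ and $\langle v_N,h_*\rangle\ge s$. Set $v_n=0$ for $n>N$, so that (3.3) holds for all $n$. Proposition 3.3 gives a run with

$$\bar y=0,\qquad\|F(x_0)\|=\eta\Big\|\sum d_i\Big\|,\qquad\|F(x_N)\|\ge\eta s.$$

After decreasing $c$ if necessary, this is (4.2). ∎

**Corollary 4.3.** *Let $C$ be a symmetric cone of rank $\ell\ge2$, and let $\beta_n=1/(n+2)$. Suppose that there are constants $L,\gamma,\gamma'\ge0$ such that*

$$\|F(x_n)-\bar y\|\le L\,\Pi_{0,n}^{\gamma}\,r^{-\gamma'}\,\|F(x_0)-\bar y\|$$

*for all $n$, all $r$, and all runs on linear problems with $G(x)=\|x\|^2e$ and $x_n\to0$. Then*

$$\gamma\le\frac1\ell\qquad\text{and}\qquad\gamma'\ge(\ell-1)\gamma.$$

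*The estimate* (3.1) *is of this form, with equality in both conditions.*

*Proof.* Here $\Pi_{0,N}=1/(N+1)!$ and $b=1/(N+1)$.

First take $r=cb^2/N$ in Theorem 4.2. For large $N$, the minimum in (4.2) is attained by its second term. So $\Pi_{0,N}^{1/\ell-\gamma}$ is bounded by a polynomial in $N$, which forces $\gamma\le1/\ell$.

Next take $r=\Pi_{0,N}^{1/(\ell-1)}$, which is admissible for large $N$. Then

$$c(N+1)^{-2}\le L\,\Pi_{0,N}^{\gamma-\gamma'/(\ell-1)},$$

which forces $\gamma'\ge(\ell-1)\gamma$.

The last assertion follows from $G(0)=0$ and $\vartheta(C)=\ell$. ∎
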